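\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{assumption}[theo]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theo]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\w}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cpol}{\mathcal{C}^\infty_{\mathrm{pol}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Densities of stochastic integrals with measurable integrands and fast classification of time-homogeneous SDE paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
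\maketitle

\begin{abstract}
Fast rates for the classification of diffusion paths rest on density bounds for variables of the form $Z_t=\int_0^t\phi(X_s)dW_s+\int_0^tV(X_s)ds$. The available methods need $\phi$ to have a weak derivative or a modulus of continuity. We show that no regularity is needed when $X$ is a time-homogeneous elliptic diffusion in $\R^d$. For Borel $\phi$ and $V$, subject only to a moment condition, the law of $Z_t$ is locally Lipschitz in $t>0$ for the Wasserstein distance. It follows that Krylov's estimate holds at every fixed time. In the scalar case, the law of $Z_t$ weighted by $|\phi(X_t)|^2$ has a density of bounded variation. We deduce the low-noise condition in every dimension when the two drifts are separated, either everywhere, or only on a small ball where they are Lipschitz and which carries a random initial point. The excess risk of a plug-in classifier is then at most a constant times the squared $L^2$ error of the estimators. This gives fast rates for discontinuous drifts, and the minimax rate $N^{-2\beta/(2\beta+d)}$ without logarithmic factor. For time-dependent drifts the low-noise condition can fail even under uniform separation.
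\end{abstract}

\section{Introduction}

A path $X=(X_t)_{t\in[0,T]}$ in $\R^d$ is generated by one of two stochastic differential equations, which share their diffusion coefficient and have unknown drifts $b_0^*$ and $b_1^*$. From $N$ labelled paths, one wants to predict the label of a new path almost as well as the Bayes classifier. That classifier compares the log-likelihood ratio with a threshold. If the ratio has a bounded density, one expects the excess risk of a plug-in rule to be of the order of the \emph{square} of the estimation error. In each class the ratio is an additive functional
\begin{equation}\label{eq:Z}
Z_t=\int_0^t\phi(X_s)\,dW_s+\int_0^tV(X_s)\,ds .
\end{equation}
Ella-Mintsa \cite{EM} singled out the resulting question: when does such a variable have a bounded density, if $\phi$ is neither smooth nor bounded away from zero? We show that smoothness can be dropped altogether and that the zeros of $\phi$ are accounted for by one explicit weight. The reason is time-homogeneity.

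\subsection{Generality and related works}

Classification of diffusion paths was initiated in \cite{Cadre} and developed in \cite{DDM,DDET,EM0,ZFL}. The rates obtained there are those of drift estimation. Faster rates call for a low-noise condition in the sense of \cite{MT,AT}. Such a condition was proved for the Gaussian white noise model in \cite{GGM}, and for Ornstein--Uhlenbeck paths by Meng and Rei\ss{} \cite{MR}. In these models the log-likelihood ratio is a linear or quadratic form in Gaussian variables.

For scalar nonlinear drifts, \cite{DE} obtains the rate $N^{-4\beta/(3(2\beta+1))}$, up to logarithms, under a separation assumption. The paper \cite{EM} states the rate $\log^4(N)N^{-2\beta/(2\beta+1)}$ for compactly supported $\beta$-H\"older drifts, $\beta\ge1$, that differ at the starting point. It relies on a density bound argued by Malliavin calculus. Meng and Rei\ss{} noted that this argument does not always apply, and Example~\ref{ex:fold} below shows that the bound itself can fail. We take our question from \cite{EM}, but use none of its results.

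There are two general approaches to the density of \eqref{eq:Z} at a fixed time. Malliavin calculus \cite{BH} differentiates $\phi$. The method of Fournier and Printems \cite{FP}, extended in \cite{DR,Romito,BC}, freezes $\phi(X_s)$ just before time $t$ and needs a H\"older or logarithmic modulus of continuity. Krylov's estimate \cite{Krylov} and the related bounds of \cite{BKR} need no continuity, but they concern laws integrated over time, or stationary laws. In general the time integral cannot be removed: Fabes and Kenig \cite{FK} constructed a scalar diffusion with a continuous, uniformly elliptic coefficient $\sigma(t,x)$ whose marginal laws are singular. We know of no earlier result that gives a density for $\int_0^1\phi(W_s)dW_s$ for every Borel $\phi$ with $1\le|\phi|\le2$.

\subsection{Main contributions}

\begin{enumerate}
\item For Borel $\phi$ and $V$, the law of the $\R^k$-valued variable $Z_t$ is locally Lipschitz in $t>0$ for the Wasserstein distance, and Krylov's estimate holds at each fixed time (Theorem~\ref{thm:main}). The simplest case reads as follows. For a $d$-dimensional Brownian motion and every Borel $\phi:\R^d\to\R^d$ with $|\phi|\le1$,
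\[
\sup_{z\in\R}\ \E\Big[|\phi(W_1)|^2\,\one_{\left|\int_0^1\phi(W_s)\cdot dW_s-z\right|\le\eps}\Big]\le C\sqrt d\,\eps ,
\]
where $C$ is an absolute constant.
\item If the initial point has a bounded density and the coefficients are Lipschitz near it, the weight can be placed at time $0$ instead (Theorem~\ref{thm:start}). So the idea of \cite{EM}, that it suffices for the drifts to differ where the paths start, becomes correct in every dimension once the starting point is slightly random.
\item In both situations the low-noise condition holds, and the excess risk of a plug-in classifier is bounded by the squared $L^2$ error (Theorems~\ref{thm:margin} and~\ref{thm:comparison}). No exponential inequality for the estimators is needed. We deduce rates for arbitrary classes of drifts in terms of metric entropy, and a matching lower bound for smoothness classes (Corollary~\ref{cor:rates} and Theorem~\ref{thm:lower}).
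\item Time-homogeneity cannot be dropped (Proposition~\ref{prop:inhom}).
\end{enumerate}

Here is the idea of the proof, for $k=1$ and $V=0$. By It\^o's formula, $\frac{d}{dt}\E F(Z_t)=\frac12\E[|\phi(X_t)|^2F''(Z_t)]$. A density bound therefore follows if this derivative is bounded by the Lipschitz constant of $F$, although the paths of $Z$ move by $\sqrt h$ in time $h$. By time-homogeneity, the generator of $(X,Z)$ may be applied at any intermediate time, and we average over that time, as is done for space derivatives in \cite{EL}. The generator splits into two parts. The part that acts along the noise is controlled by Nash's entropy method \cite{Nash}, with a loss that is only logarithmic in the scale at which $Z$ is observed. The other part is a transport in $z$ whose speed contains the divergence of $\phi$. This is only a distribution, but its time integral is controlled by an estimate of Kipnis--Varadhan and Lyons--Zheng type \cite{KV,LZ}.

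\subsection{Outline of the paper}

Section~\ref{sec:setting} sets up the model. The results are stated in Section~\ref{sec:results}, their scope is discussed in Section~\ref{sec:conclusion}, and they are proved in Section~\ref{sec:proofs}. An approximation argument is left to the appendix.

\section{Statistical setting}\label{sec:setting}

The label $Y\in\{0,1\}$ has law $(p_0^*,p_1^*)\in(0,1)^2$, and the feature solves
\[
dX_t=b_Y^*(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad t\in[0,T].
\]
Here $W$ is a $d$-dimensional Brownian motion, and $Y$, $X_0$ and $W$ are independent. The learning sample consists of $N$ independent copies $(X^j,Y_j)$ of $(X,Y)$, observed in continuous time.

\subsection{Notations and definitions}

We write $|\cdot|$ for the Euclidean or Hilbert--Schmidt norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\|\cdot\|_{L^q}$ for the $L^q$ norm with respect to Lebesgue measure. The divergence of a matrix field is taken row by row. The space $\Cpol$ consists of the smooth functions all of whose derivatives have polynomial growth. The Wasserstein distance between the laws of $U$ and $U'$ is $\mathcal W_1(U,U')=\sup|\E F(U)-\E F(U')|$, where $F$ ranges over the $1$-Lipschitz functions.

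A constant $C_\lambda$ depends only on the ellipticity constant $\lambda$ below. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d$, $T$ and the constants in the assumptions in force.

\subsection{Assumptions}

The first assumption holds throughout.

\begin{assumption}\label{ass:base}
The map $\sigma:\R^d\to\R^{d\times d}$ is Lipschitz, and $a=\sigma\sigma^\top$ satisfies $\lambda^{-1}I\le a\le\lambda I$ and $|\dv a|\le M$. All drifts are Borel functions bounded by $M$.
\end{assumption}

For each such drift the equation has a unique strong solution \cite{Ver}. Its generator is a divergence form operator plus a bounded drift. By \cite{Aronson}, its transition density satisfies
\begin{equation}\label{eq:aronson}
C^{-1}t^{-d/2}e^{-C|x-y|^2/t}\le\Gamma_t(x,y)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)},\qquad 0<t\le T .
\end{equation}
Put $\phi^*=\sigma^{-1}(b_1^*-b_0^*)$. We consider two alternative ways of separating the classes, with a constant $\gamma>0$.

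\begin{assumption}[Separation everywhere]\label{ass:end}
$|\phi^*|\ge\gamma$ almost everywhere.
\end{assumption}

\begin{assumption}[Separation at the start]\label{ass:start}
There is a ball $B(x_0,r)$ on which $|\phi^*|\ge\gamma$, and $X_0$ has a density bounded by $K\one_{B(x_0,r)}$. On $B(x_0,3r)$, the functions $b_0^*$, $b_1^*$, $\sigma$ and $\nabla\sigma$ are $K$-Lipschitz.
\end{assumption}

Assumption~\ref{ass:end} involves no regularity and allows any initial law. In Assumption~\ref{ass:start} the radius may be arbitrarily small, and outside $B(x_0,3r)$ the drifts may jump, cross or coincide. It covers the drifts considered in \cite{EM}, once the starting point is spread over a small interval.

\subsection{Classification procedure}

For a pair of drifts $\mathbf b=(b_0,b_1)$, let
\[
\Lambda_t(\mathbf b)=\int_0^t\big(a^{-1}(b_1-b_0)\big)(X_s)\cdot\Big(dX_s-\tfrac12(b_0+b_1)(X_s)\,ds\Big).
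\]
Set $q^*=\log(p_1^*/p_0^*)$ and $S^*=\Lambda_T(\mathbf b^*)+q^*$. By Girsanov's theorem, $\Phi^*(X):=\P(Y=1\mid X)$ equals $e^{S^*}/(1+e^{S^*})$. The Bayes classifier is $g^*=\one_{S^*\ge0}$, and the risk $R(g)=\P(g(X)\neq Y)$ satisfies
\begin{equation}\label{eq:excess}
R(g)-R(g^*)=\E\big[|\tanh(S^*/2)|\,\one_{g(X)\ne g^*(X)}\big].
\end{equation}
Given $\w{\mathbf b}$ and $\w q$, the plug-in classifier is $\w g=\one_{\w S\ge0}$, where $\w S=\Lambda_T(\w{\mathbf b})+\w q$. It involves $\sigma$ only through $a(X_t)$, which can be read off the quadratic variation of the path to be classified.

\subsection{Low-noise conditions}

By the low-noise condition we mean the bound $\P(|\Phi^*(X)-\frac12|\le\eps)\le C\eps$. On $\{Y=i\}$,
\begin{equation}\label{eq:llr}
\Lambda_t(\mathbf b^*)=\int_0^t\phi^*(X_s)\cdot dW_s+\big(i-\tfrac12\big)\int_0^t|\phi^*(X_s)|^2ds ,
\end{equation}
which is of the form \eqref{eq:Z}. For a deterministic starting point $x_0$, it is not enough that $\phi^*(x_0)\neq0$.

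\begin{example}\label{ex:fold}
Take $d=1$, $\sigma=1$, $X_0=1$, $b_0^*=0$ and $b_1^*\in\mathcal C_c^\infty$. Consider the event that the path stays in $[-2,2]$.

If $b_1^*(x)=x$ on $[-2,2]$, then on this event and in class $0$ we have $\int_0^T\phi^*(X_t)dW_t=(X_T^2-1-T)/2$. So this integral has no bounded density.

If instead $b_1^*=\tanh$ on $[-2,2]$ (the drift of \cite{BL}) and $q^*=\log\cosh1+T/2$, then $S^*=\log\cosh X_T$ on this event. Hence $\P(0<|\Phi^*(X)-\frac12|\le\eps)\ge c\sqrt\eps$ for small $\eps$. Thus Lemma~2.3 and Proposition~2.4 of \cite{EM} do not hold as stated.
\end{example}

In both cases the singularity comes from the paths that end at a zero of $\phi^*$. We shall see that this is the only possible source of an unbounded density.

\section{Main results}\label{sec:results}

\subsection{Densities of additive functionals}

In this subsection $X$ solves $dX_t=b(X_t)dt+\sigma(X_t)dW_t$ for a single drift $b$. The maps $\phi:\R^d\to\R^{k\times d}$ and $V:\R^d\to\R^k$ are Borel, and $Z$ is defined by \eqref{eq:Z}. Put
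\[
A_t=\bigg(\int_0^t|\phi(X_s)|^2ds+\Big(\int_0^t|V(X_s)|\,ds\Big)^2\bigg)^{1/2},\qquad \Theta_t=d+k+M^2t .
\]

\begin{theo}\label{thm:main}
Let $X_0=x_0\in\R^d$ and $t>0$, and suppose that $\E[A_t^2+|\phi(X_t)|^2+|V(X_t)|]<\infty$. There is a constant $C_\lambda$ such that the following hold, with
\[
B_t=C_\lambda\sqrt{\Theta_t}\,\frac{\|A_t\|_2}{t}+2\,\E|V(X_t)| .
\]
\begin{enumerate}
\item[(i)] For $0<s<t$, we have $\mathcal W_1(Z_s,Z_t)\le C_\lambda\sqrt{\Theta_t}\,\|A_t\|_2\,\log(t/s)$.
\item[(ii)] For every Borel $h:\R^k\to[0,\infty)$,
\[
\E\Big[\det\big(\phi\phi^\top(X_t)\big)^{1/k}\,h(Z_t)\Big]\le B_t\,\|h\|_{L^k}.
\]
\item[(iii)] If $k=1$, the measure $\E[|\phi(X_t)|^2;\,Z_t\in dz]$ has a density of bounded variation, whose total variation and supremum are at most $B_t$.
\end{enumerate}
\end{theo}

Part (ii) has the weight and the exponent of Krylov's estimate, but no integral over time. It implies that for any initial law and any locally bounded Borel $\phi$ and $V$, \emph{the law of $Z_t$ is absolutely continuous on the event that $\phi(X_t)$ has rank $k$}. Indeed, it suffices to condition on $X_0$ and to set $\phi$ and $V$ to zero outside a large ball.

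The pair $(X,Z)$ is a degenerate diffusion, and the theorem does not come from any smoothing of its joint law. For $Z_t=\int_0^tW_sdW_s$, the laws of $(W_t,Z_t)$ at different times are carried by disjoint parabolas.

\begin{theo}\label{thm:start}
Let $k=1$ and $|\phi|,|V|\le K$. Suppose that $X_0$ has a density bounded by $K\one_{B(x_0,r)}$, and that $b$, $\phi$, $\sigma$ and $\nabla\sigma$ are $K$-Lipschitz on $B(x_0,3r)$. Then for $0<t\le T$ and all nonnegative Borel functions $\chi$ on $\R^d$ and $h$ on $\R$,
\[
\E\big[|\phi(X_0)|^2\,\chi(X_t)\,h(Z_t)\big]\le\frac{C}{\sqrt t}\,\min\big(\|\chi\|_{L^1},\|\chi\|_{L^\infty}\big)\,\|h\|_{L^1}.
\]
\end{theo}

In other words, after weighting by $|\phi(X_0)|^2$, both $Z_t$ and the pair $(X_t,Z_t)$ have densities bounded by $C/\sqrt t$.

\subsection{Upper bound on the excess risk of plug-in classifiers}

\begin{theo}\label{thm:margin}
For any initial law, any class probabilities and $0<\eps\le1/4$,
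\[
\E\Big[|\phi^*(X_T)|^2\,\one_{|\Phi^*(X)-1/2|\le\eps}\Big]\le C(\lambda,M,T)\,\sqrt d\,\eps .
\]
Under Assumption~\ref{ass:end} or Assumption~\ref{ass:start}, we have $\P(|\Phi^*(X)-\frac12|\le\eps)\le C\eps$.
\end{theo}

The low-noise condition alone bounds the excess risk only by the power $4/3$ of the $L^2$ error \cite{AT}. Since our density bounds also hold on short time intervals, we can reach the power $2$.

\begin{theo}\label{thm:comparison}
Let $\w b_0$ and $\w b_1$ be Borel functions bounded by $M$, let $\w q\in\R$, and put $\delta=|\w b_0-b_0^*|+|\w b_1-b_1^*|$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:end}, for any initial law,
\[
R(\w g)-R(g^*)\le C(\lambda,M,T)\,\frac{\sqrt d}{\gamma^2}\,\bigg((\w q-q^*)^2+\int_0^T\frac{\E\,\delta(X_t)^2}{(T-t)^{3/4}}\,dt\bigg).
\]
\item[(ii)] Suppose that Assumption~\ref{ass:start} holds. Alternatively, suppose that Assumption~\ref{ass:end} holds and that either $d=1$ or $X_0$ has a density bounded by $K$. Then
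\[
R(\w g)-R(g^*)\le C\big((\w q-q^*)^2+\|\delta\|_{L^2}^2\big).
\]
\end{enumerate}
\end{theo}

Conditionally on the learning sample, this applies to any bounded estimators, including projection estimators, which \cite{EM} had to set aside. It also gives rates for general classes of drifts.

Fix a cube $Q$. For $i=0,1$, let $\mathcal B_i$ be a set of Borel drifts bounded by $M$ that agree with each other outside $Q$. Suppose that each $\mathcal B_i$ contains an $\eps$-net for the $L^2(Q)$ norm with at most $e^{\mathcal E(\eps)}$ elements. Let $\w b_i$ minimize over this net the contrast
\[
\mathcal C_i(f)=\sum_{j=1}^N\one_{Y_j=i}\Big(\int_0^T|f(X^j_t)|^2dt-2\int_0^Tf(X^j_t)\cdot dX^j_t\Big).
\]
Let $\w q$ be the empirical log-odds, truncated to an interval $[-\ell,\ell]$.

\begin{coro}\label{cor:rates}
In the setting of Theorem~\ref{thm:comparison}(ii), suppose that $b_i^*\in\mathcal B_i$ for $i=0,1$ and that $|q^*|\le\ell$. Then
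\[
\E R(\w g)-R(g^*)\le C\Big(\eps^2+\frac{1+\mathcal E(\eps)}{N}\Big),
\]
where $C$ may also depend on $Q$, $\ell$ and the law of $X_0$.
\end{coro}

For a ball of the H\"older space $\mathcal C^\beta(Q)$, or of the larger Besov space $B^\beta_{2,\infty}(Q)$, one has $\mathcal E(\eps)=O(\eps^{-d/\beta})$ \cite{ET}. The rate is then $N^{-2\beta/(2\beta+d)}$. For $\beta\le1/2$ the Besov ball contains drifts that jump across hypersurfaces. For $d=1$ and drifts of bounded variation, such as threshold drifts, $\mathcal E(\eps)=O(1/\eps)$ and the rate is $N^{-2/3}$.

\subsection{Lower bound on the excess risk}

The next bound holds around any pair of drifts. We write $\P_b$ for the law of the path with drift $b$.

\begin{theo}\label{thm:lower}
Fix an initial law, a pair of drifts $\mathbf b=(b_0,b_1)$, a cube $Q$ and $\beta,R_0,\ell>0$. Suppose that $\P_{b_1}(X_T\in Q,\ |\Lambda_T(\mathbf b)|<\ell)>0$. Consider the models with $b_0^*=b_0$, $b_1^*=b_1+v$ and $|q^*|\le\ell$, where $v$ is smooth, supported in $Q$, and $\|v\|_{\mathcal C^\beta}\le R_0$. There is $c>0$, independent of $N$, such that for large $N$
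\[
\inf_{\w g}\ \sup_{v,\,q^*}\ \big(\E R(\w g)-R(g^*)\big)\ge c\,N^{-2\beta/(2\beta+d)},
\]
where the infimum is over all classifiers built from the learning sample.
\end{theo}

The hypothesis always holds for $\ell$ large enough. Take for $\mathbf b$ a pair that satisfies the constraints of the class strictly, and take $R_0$ small. It follows that $N^{-2\beta/(2\beta+d)}$ is the minimax rate over the H\"older and Besov balls above. This holds for $\beta>0$ under Assumption~\ref{ass:end}, and for $\beta\ge1$ under Assumption~\ref{ass:start}.

\subsection{Time-inhomogeneous drifts}

The conclusion of \cite{EM} proposes an extension to drifts that depend on time. There Theorem~\ref{thm:margin} is false, even for uniformly separated and equally likely classes.

\begin{prop}\label{prop:inhom}
Let $d=2$, $\sigma=I$, $b_0^*=0$ and $p_0^*=p_1^*$. There exist $\gamma>0$, $\alpha<1$, a starting point, and a Borel drift $b_1^*(t,x)$ with $\gamma\le|b_1^*|\le2\gamma$, such that
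\[
\P\big(0<|\Phi^*(X)-\tfrac12|\le\eps\big)\ge c\,\eps^\alpha\qquad\text{for all small }\eps .
\]
\end{prop}

\section{Conclusion}\label{sec:conclusion}

For stochastic integrals along a diffusion, time-homogeneity can replace smoothness of the integrand. In the classification problem, the log-likelihood ratio can concentrate only through paths that end where the two drifts nearly agree. Under either of our separation assumptions, fast classification reduces to estimating the drifts in $L^2$.

Our results concern continuously observed paths and bounded drifts. The estimator of Corollary~\ref{cor:rates} is not meant for computation, but Theorem~\ref{thm:comparison} accepts any other. We do not know whether the local Lipschitz condition in Theorem~\ref{thm:start} can be removed, nor whether Theorem~\ref{thm:main} extends to a diffusion coefficient $\sigma$ that is merely continuous.

\section{Proofs}\label{sec:proofs}

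Call the coefficients \emph{regular} if $b,\sigma\in\mathcal C_b^\infty$ and $\phi,V\in\mathcal C_c^\infty$. The following lemma is proved in the appendix.

\begin{lemme}\label{lem:approx}
It suffices to prove Theorems~\ref{thm:main} and~\ref{thm:start} for regular coefficients and for $h,\chi\in\mathcal C_c^\infty$.
\end{lemme}

For regular coefficients, let $\mathcal L$ be the generator of $(X,Z)$, and put $\mathcal P_tf(x,z)=\E_xf(X_t,z+Z_t)$. The semigroup $\mathcal P_t$ preserves $\Cpol$, and $\partial_t\mathcal P_tf=\mathcal L\mathcal P_tf=\mathcal P_t\mathcal Lf$ on this space. Both $\mathcal L$ and $\mathcal P_t$ commute with translations in $z$.

\subsection{A bound on the time derivative}

\begin{prop}\label{prop:key}
Suppose that the coefficients are regular and that $X_0=x_0$. Let $f\in\Cpol(\R^{d+k})$ satisfy $|\nabla_zf(x,z)|\le\omega(x)$, where $\omega$ is bounded and continuous. Then
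\[
t\,\big|\E\,\mathcal Lf(X_t,Z_t)\big|\le C_\lambda\sqrt{\Theta_t}\,\Big(\|f(X_t,Z_t)\|_2+\|\omega(X_t)\|_2\|A_t\|_2+\|\omega(X_t)A_t\|_2\Big).
\]
\end{prop}

\begin{proof}
We prove the inequality when $X_0$ has law $\mathcal N(x_0,\eps I)$ with $0<\eps\le t$. Both sides converge as $\eps\to0$, by continuity of the flow.

Let $\xi$ be a standard Gaussian vector in $\R^k$, independent of everything else. For $\tau>0$ put $Z_s^\tau=Z_s+\sqrt\tau\,\xi$. Let $\rho_s$ be the density of $X_s$, and $\mu_s^\tau$ that of $(X_s,Z_s^\tau)$. The adjoint of each of the two generators is a diffusion generator plus a potential, all with coefficients in $\mathcal C_b^\infty$, and the initial densities are Gaussian. By the Feynman--Kac formula, $\rho_s$ and $\mu_s^\tau$ are therefore positive Schwartz functions, depending smoothly on $s$. This justifies the integrations by parts below.

\medskip\noindent\emph{Step 1: splitting the generator.}
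Let $\sigma_i$ and $\phi_i$ be the columns of $\sigma$ and $\phi$. Define
\[
D_i=\sigma_i\cdot\nabla_x+\phi_i\cdot\nabla_z,\qquad \theta=\sigma^{-1}\big(b-\tfrac12\dv a\big),\qquad \kappa=V-\phi\theta-\tfrac12\dv(\phi\sigma^\top),
\]
and $D=(D_1,\dots,D_d)$. Note that $|\theta|\le\bar\theta:=2\sqrt\lambda M$. Expanding the derivatives gives
\[
\mathcal L=\mathcal H+\kappa\cdot\nabla_z,\qquad\text{where}\quad \mathcal H=\tfrac12\sum_{i=1}^d(D_i+\dv\sigma_i)D_i+\theta\cdot D .
\]
The vector field $D_i$ on $\R^{d+k}$ has divergence $\dv\sigma_i$. So for a Schwartz function $\mu$ and $u\in\Cpol$,
\begin{equation}\label{eq:ibp}
\int\mu\,\mathcal Hu=\int\big(\theta\mu-\tfrac12D\mu\big)\cdot Du .
\end{equation}
For every $s\in[0,t]$, time-homogeneity gives $\E\mathcal Lf(X_t,Z_t)=\E\,\mathcal L\mathcal P_{t-s}f(X_s,Z_s)$. We integrate this over $s\in[t/2,t]$. Since $\nabla_z\mathcal P_{t-s}f=\mathcal P_{t-s}\nabla_zf$, the Markov property yields
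\begin{equation}\label{eq:split}
\frac t2\,\E\mathcal Lf(X_t,Z_t)=J(f)+\E\Big[\nabla_zf(X_t,Z_t)\cdot\int_{t/2}^t\kappa(X_s)\,ds\Big],
\end{equation}
where $J(f)=\int_{t/2}^t\E\,\mathcal H\mathcal P_{t-s}f(X_s,Z_s)\,ds$.

\medskip\noindent\emph{Step 2: entropy estimates.}
Fix $\tau_0>2\|A_t\|_2^2/k$, so that $\E|Z_t|^2\le k\tau_0$. We claim that
\begin{equation}\label{eq:fisher}
\int_{t/2}^t\!\int\frac{|\sigma^\top\nabla\rho_s|^2}{\rho_s}\,ds\le C_\lambda\Theta_t,\qquad
\int_{t/2}^t\!\int\frac{|D\mu_s^\tau|^2}{\mu_s^\tau}\,ds\le C_\lambda\Theta_t\log\Big(e+\frac{\tau_0}\tau\Big).
\end{equation}
Write $\mu=\mu_s^\tau$. For $\eta>0$, \eqref{eq:ibp} gives
\begin{align*}
\frac d{ds}\int\big((\mu+\eta)\log(\mu+\eta)-\eta\log\eta\big)&=\int\mu\,\mathcal L\log(\mu+\eta)\\
&=\int\big(\theta\mu-\tfrac12D\mu\big)\cdot\frac{D\mu}{\mu+\eta}\ \le\ \bar\theta^2-\frac14\int\frac{|D\mu|^2}{\mu+\eta}.
\end{align*}
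The term containing $\kappa$ has vanished, because $\kappa$ depends only on $x$ and $\mu\nabla_z\mu/(\mu+\eta)$ is a gradient in $z$. Let $H(\mu)=-\int\mu\log\mu$. Integrating in time and letting $\eta\downarrow0$, we get
\begin{equation}\label{eq:entropy}
\frac14\int_{s_1}^{s_2}\!\int\frac{|D\mu^\tau_s|^2}{\mu^\tau_s}\,ds\le H(\mu^\tau_{s_2})-H(\mu^\tau_{s_1})+\bar\theta^2(s_2-s_1).
\end{equation}
The same inequality holds for $\rho_s$, with $\sigma^\top\nabla$ in place of $D$.

Stam's inequality \cite{Stam} states that $\int|\nabla\rho|^2/\rho\ge2\pi e\,d\,e^{-2H(\rho)/d}$ for a probability density $\rho$ on $\R^d$. Hence $y(s)=H(\rho_s)+\bar\theta^2s$ is nondecreasing and satisfies $y'\ge\frac{\pi ed}{2\lambda}e^{-2y/d}$ almost everywhere. It follows that $e^{2y(s)/d}\ge\pi es/\lambda$, so
\[
H(\rho_{t/2})\ge\frac d2\log\frac{\pi et}{2\lambda}-\frac{\bar\theta^2t}2 .
\]
On the other hand, $\E|X_t-x_0|^2\le6\lambda dt+3M^2t^2$. Gaussian laws maximize entropy for a given second moment, so $H(\rho_t)\le\frac d2\log(12\pi e\lambda t)+M^2t/4$. Thus $H(\rho_t)-H(\rho_{t/2})\le C_\lambda\Theta_t$, which proves the first bound in \eqref{eq:fisher}.

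Next, subadditivity of entropy and the pointwise bound $\mu_s^\tau(x,z)\le(2\pi\tau)^{-k/2}\rho_s(x)$ give
\[
H(\mu_t^\tau)\le H(\rho_t)+\tfrac k2\log\big(2\pi e(\tau+\tau_0)\big),\qquad H(\mu_{t/2}^\tau)\ge H(\rho_{t/2})+\tfrac k2\log(2\pi\tau).
\]
With \eqref{eq:entropy}, this proves the second bound.

\medskip\noindent\emph{Step 3: the term $J(f)$.}
For $F\in\Cpol(\R^{d+k})$, put $G_\tau F(x,z)=\E F(x,z+\sqrt\tau\xi)$ and $u_s=\mathcal P_{t-s}F$. The operator $G_\tau$ commutes with $\mathcal H$ and $\mathcal P_{t-s}$, so \eqref{eq:ibp} gives
\[
J(G_\tau F)=\int_{t/2}^t\!\int\big(\theta\mu_s^\tau-\tfrac12D\mu_s^\tau\big)\cdot Du_s\,ds .
\]
The process $u_s(X_s,Z_s^\tau)$ is a martingale with differential $Du_s\cdot dW_s$ and terminal value $F(X_t,Z_t^\tau)$. Therefore $\int_0^t\int\mu_s^\tau|Du_s|^2ds\le\|F(X_t,Z_t^\tau)\|_2^2$. By Cauchy--Schwarz and \eqref{eq:fisher},
\begin{equation}\label{eq:J}
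|J(G_\tau F)|\le C_\lambda\sqrt{\Theta_t\log(e+\tau_0/\tau)}\ \|F(X_t,Z_t^\tau)\|_2 .
\end{equation}
Since $\partial_\tau G_{2\tau}f=G_\tau(\Delta_zG_\tau f)$, we have
\[
J(f)=J(G_{2\tau_0}f)-\int_0^{\tau_0}J\big(G_\tau(\Delta_zG_\tau f)\big)\,d\tau .
\]
Gaussian integration by parts gives
\[
|\Delta_zG_\tau f(x,z)|=\tau^{-1/2}\,\big|\E[\xi\cdot\nabla_zf(x,z+\sqrt\tau\xi)]\big|\le\omega(x)\sqrt{k/\tau}.
\]
Also $\|f(X_t,Z_t^{2\tau_0})\|_2\le\|f(X_t,Z_t)\|_2+\sqrt{2k\tau_0}\,\|\omega(X_t)\|_2$. We apply \eqref{eq:J} to each term and use
\[
\int_0^{\tau_0}\sqrt{(k/\tau)\log(e+\tau_0/\tau)}\,d\tau=\sqrt{k\tau_0}\int_0^1\sqrt{\frac{\log(e+1/v)}{v}}\,dv ,
\]
where the last integral is finite. Letting $k\tau_0$ decrease to $2\|A_t\|_2^2$, we obtain
\[
|J(f)|\le C_\lambda\sqrt{\Theta_t}\,\big(\|f(X_t,Z_t)\|_2+\|\omega(X_t)\|_2\|A_t\|_2\big).
\]

\medskip\noindent\emph{Step 4: the transport term.}
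Put $\psi_s=\rho_s^{-1}\dv(\rho_s\phi\sigma^\top)$. This function is smooth and has compact support, and
\[
\kappa=\big(V-\phi\theta+\tfrac12\phi\,\sigma^\top\nabla\log\rho_s\big)-\tfrac12\psi_s .
\]
Along the path, the integral of the bracket over $[t/2,t]$ has norm at most
\[
A_t\bigg(1+\bar\theta\sqrt t+\Big(\int_{t/2}^t|\sigma^\top\nabla\log\rho_s|^2(X_s)\,ds\Big)^{1/2}\bigg).
\]
By Cauchy--Schwarz and \eqref{eq:fisher}, its contribution to \eqref{eq:split} is at most $C_\lambda\sqrt{\Theta_t}\|\omega(X_t)A_t\|_2$.

It remains to show that $\Psi=\int_{t/2}^t\psi_s(X_s)ds$ satisfies $\|\Psi\|_2\le2\|A_t\|_2$, for then its contribution is at most $\|\omega(X_t)\|_2\|A_t\|_2$. Working row by row, we may assume that $k=1$. Let $w_s(x)=\int_s^t\E_x\psi_v(X_{v-s})\,dv$. It\^o's formula gives
\[
\Psi=w_{t/2}(X_{t/2})+\int_{t/2}^t(\sigma^\top\nabla w_s)(X_s)\cdot dW_s ,
\]
so $\int_{t/2}^t\int\rho_s|\sigma^\top\nabla w_s|^2ds\le\|\Psi\|_2^2$. By the Markov property and an integration by parts,
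\[
\|\Psi\|_2^2=2\int_{t/2}^t\!\int\rho_s\psi_sw_s\,ds=-2\int_{t/2}^t\!\int\rho_s\,\phi\,\sigma^\top\nabla w_s\,ds\le2\|A_t\|_2\|\Psi\|_2 .
\]
Since $\Psi$ is bounded, this completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use Lemma~\ref{lem:approx}. Let $F\in\Cpol(\R^k)$ satisfy $|\nabla F|\le1$. Apply Proposition~\ref{prop:key} to $f(x,z)=F(z)-F(0)$, with $\omega=1$. Since $\|f(X_t,Z_t)\|_2\le\sqrt2\|A_t\|_2$, we get
\[
\Big|\frac d{dt}\E F(Z_t)\Big|\le C_\lambda\sqrt{\Theta_t}\,\frac{\|A_t\|_2}t .
\]
Both $\Theta_t$ and $A_t$ are nondecreasing in $t$, and every $1$-Lipschitz function is a uniform limit of such functions $F$. Integrating in time gives (i).

The derivative above equals $\E[\frac12\tr(\phi\phi^\top(X_t)\nabla^2F(Z_t))+V(X_t)\cdot\nabla F(Z_t)]$. After enlarging $C_\lambda$, we thus have
\begin{equation}\label{eq:hess}
\big|\E\tr\big(\phi\phi^\top(X_t)\,\nabla^2F(Z_t)\big)\big|\le B_t .
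\end{equation}
For $k=1$, this says that the distributional derivative of the finite measure in (iii) is a signed measure of total variation at most $B_t$. This proves (iii).

For (ii) we choose $F$ by optimal transport, as in \cite{Serre}. Normalize $h$ so that $\int h^k$ equals the volume $v_k$ of the unit ball. By Brenier's theorem \cite{Brenier}, there is a convex $1$-Lipschitz function $F_0$ on $\R^k$ whose gradient sends $h^kdz$ to Lebesgue measure on the unit ball. By \cite[Theorem~4.4]{McCann}, the absolutely continuous part of the Hessian of $F_0$ has determinant $h^k$ almost everywhere on $\{h>0\}$.

Let $F=F_0*\eta$, where $\eta$ is a mollifier. The singular part of the Hessian of $F_0$ is nonnegative, and $\det^{1/k}$ is monotone and concave on nonnegative matrices. Hence $(\det\nabla^2F)^{1/k}\ge h*\eta$. For nonnegative symmetric matrices we have $\tr(PP')\ge k(\det P\det P')^{1/k}$. So \eqref{eq:hess} gives
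\[
\E\big[\det(\phi\phi^\top(X_t))^{1/k}\,(h*\eta)(Z_t)\big]\le\frac{B_t}k=\frac{B_t\,\|h\|_{L^k}}{k\,v_k^{1/k}} .
\]
Since $v_k^{1/k}\ge2/\sqrt k$, letting $\eta$ tend to a Dirac mass proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:start}}

We use Lemma~\ref{lem:approx} again, and assume that $\int h=1$. Choose $F$ with $F''=h$ and $0\le F'\le1$. With $s=t/2$, put
\[
f(x,z)=\E_x\big[\chi(X_s)\big(F(z+Z_s)-F(Z_s)\big)\big],\qquad \omega(x)=\E_x\chi(X_s),\qquad u=\mathcal P_sf .
\]
Then $|\partial_zf|\le\omega$ and $|f(x,z)|\le\omega(x)|z|$, and $\partial_z^2u(x,0)=\E_x[\chi(X_t)h(Z_t)]\ge0$.

Let $n(x)=(\E_x\omega(X_s)^4)^{1/4}$. We have $A_s\le C\sqrt s$ and $(\E_xZ_s^4)^{1/4}\le C\sqrt s$. Therefore
\[
|u(x,0)|\le C\sqrt s\,n(x),\qquad|\partial_zu(x,0)|\le n(x),\qquad|\mathcal Lu(x,0)|\le\frac{C\,n(x)}{\sqrt s}.
\]
The last bound is Proposition~\ref{prop:key}, because $\mathcal Lu(x,0)=\E_x\mathcal Lf(X_s,Z_s)$. If $\mathcal L_X$ denotes the generator of $X$, then
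\[
\tfrac12|\phi|^2\partial_z^2u=\mathcal Lu-\mathcal L_Xu-(\sigma\phi^\top)\cdot\nabla_x\partial_zu-V\partial_zu .
\]
Fix a smooth function $\zeta\ge\one_{B(x_0,r)}$ supported in $B(x_0,2r)$. We multiply this identity by $\zeta$, set $z=0$ and integrate by parts in $x$:
\[
\frac12\int\zeta|\phi|^2\partial_z^2u\,dx=\int\Big(\zeta\,\mathcal Lu-(\mathcal L_X^*\zeta)\,u+\big(\dv(\zeta\sigma\phi^\top)-\zeta V\big)\partial_zu\Big)dx .
\]
The Lipschitz assumptions bound $\mathcal L_X^*\zeta$ and $\dv(\zeta\sigma\phi^\top)$ by $C$. The density of $X_0$ is at most $K\zeta$. Hence
\[
\E\big[|\phi(X_0)|^2\chi(X_t)h(Z_t)\big]\le\frac C{\sqrt t}\int_{B(x_0,2r)}n(x)\,dx .
\]
Clearly $n\le\|\chi\|_{L^\infty}$. Moreover, Minkowski's inequality and \eqref{eq:aronson} give
\[
n(x)\le\int\chi(y)\Big(\int\Gamma_s(x,x')\Gamma_s(x',y)^4dx'\Big)^{1/4}dy\le C\int\chi(y)\,s^{-d/2}e^{-c|x-y|^2/s}\,dy ,
\]
so that $\int n\le C\|\chi\|_{L^1}$. \qed

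\subsection{Proofs of Theorems~\ref{thm:margin} and~\ref{thm:comparison}}

We work conditionally on $Y=i$ and average over $i$ at the end. Write $\Lambda_t=\Lambda_t(\mathbf b^*)$. By \eqref{eq:llr} and Theorem~\ref{thm:main}(iii), for every starting point $x$ and every $t\le T$,
\begin{equation}\label{eq:dens}
\E_x\big[|\phi^*(X_t)|^2;\,\Lambda_t\in dz\big]\le C(\lambda,M,T)\sqrt{d/t}\ dz .
\end{equation}
If $|\Phi^*(X)-\frac12|\le\eps\le\frac14$, then $|S^*|\le8\eps$. So Theorem~\ref{thm:margin} follows from \eqref{eq:dens} and, under Assumption~\ref{ass:start}, from Theorem~\ref{thm:start} with $\chi=1$.

We turn to Theorem~\ref{thm:comparison}. The error on the score has the form
\[
\w S-S^*=\w q-q^*+\int_0^Tu(X_t)\cdot dW_t+\int_0^Tv(X_t)\,dt,\qquad |u|+|v|\le C_\lambda(1+M)\,\delta .
\]
Let $t_j=2^{-j}T$. We split $[0,T]$ into intervals $I_j$ of length $t_j$, $j\ge1$, to be specified. Let $U_j$ be the contribution of $I_j$ to the two integrals, and let $U_0=\w q-q^*$. Choose weights $w_j$ proportional to $2^{-j/8}$, with $\sum_{j\ge0}w_j=1$.

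If $\w g(X)\ne g^*(X)$, then $|S^*|\le\sum_j|U_j|$. Hence $|S^*|\le|U_j|/w_j$ for at least one $j$. By \eqref{eq:excess}, it suffices to bound
\[
\sum_{j\ge0}m_j,\qquad\text{where}\quad m_j=\E\Big[\frac{|U_j|}{w_j}\,\one_{|S^*|\le|U_j|/w_j}\Big].
\]

\emph{Under Assumption~\ref{ass:end}}, take $I_j=[T-2t_j,T-t_j]$. Then $U_j$ is determined by the path up to time $T-t_j$. By the Markov property and \eqref{eq:dens}, the conditional density of $S^*$ given this part of the path is at most $C\gamma^{-2}\sqrt{d/t_j}$. Here and in the next display $C=C(\lambda,M,T)$. So $m_0\le C\gamma^{-2}\sqrt d\,U_0^2$, and for $j\ge1$
\[
m_j\le\frac{C\sqrt d}{\gamma^2}\,2^{3j/4}\,\E U_j^2\le\frac{C\sqrt d}{\gamma^2}\int_{I_j}\frac{\E\,\delta(X_t)^2}{(T-t)^{3/4}}\,dt .
\]
Summing over $j$ proves (i). If $d=1$ or $X_0$ has a bounded density, then \eqref{eq:aronson} gives $\E\,\delta(X_t)^2\le Ct^{-1/2}\|\delta\|_{L^2}^2$, and (ii) follows in these cases.

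\emph{Under Assumption~\ref{ass:start}}, take $I_j=[t_j,2t_j]$. By Theorem~\ref{thm:start}, $S^*$ has a bounded density, so $m_0\le CU_0^2$. For $j\ge1$, the same theorem bounds the joint density of $(X_{t_j},\Lambda_{t_j})$ by $Ct_j^{-1/2}$. Given $X_{t_j}$, the pair $(U_j,\Lambda_T-\Lambda_{t_j})$ is independent of $\Lambda_{t_j}$. Integrating first over the value of $\Lambda_{t_j}$, we get
\[
m_j\le C\,2^{3j/4}\int_{\R^d}\E[U_j^2\mid X_{t_j}=x]\,dx\le C\,2^{3j/4}\int_0^{t_j}\!\int_{\R^d}\E_x\delta(X_s)^2\,dx\,ds\le C\,2^{-j/4}\|\delta\|_{L^2}^2 ,
\]
where the last step uses \eqref{eq:aronson}. Summing over $j$ completes the proof of (ii). \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

We have $\E(\w q-q^*)^2\le C/N$. For the drifts we use a standard exponential moment argument, as in \cite{Zhang}. Fix $i$ and $f\in\mathcal B_i$. The difference $\mathcal C_i(f)-\mathcal C_i(b_i^*)$ is a sum of $N$ independent copies of $U-2\mathsf M$, where
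\[
U=\one_{Y=i}\int_0^T|f-b_i^*|^2(X_t)\,dt,\qquad \mathsf M=\one_{Y=i}\int_0^T\big((f-b_i^*)^\top\sigma\big)(X_t)\,dW_t .
\]
Here $\langle\mathsf M\rangle\le\lambda U$ and $0\le U\le4M^2T$. Since $f-b_i^*$ vanishes outside $Q$, \eqref{eq:aronson} shows that $\E U$ is comparable to $\|f-b_i^*\|_{L^2}^2$. With $s=1/(8\lambda)$, Cauchy--Schwarz gives
\[
\E e^{-s(U-2\mathsf M)}\le\big(\E e^{4s\mathsf M-8s^2\langle\mathsf M\rangle}\big)^{1/2}\big(\E e^{-sU}\big)^{1/2}\le e^{-c\|f-b_i^*\|_{L^2}^2}.
\]
Thus $\exp\big(cN\|f-b_i^*\|_{L^2}^2-s[\mathcal C_i(f)-\mathcal C_i(b_i^*)]\big)$ has expectation at most $1$. Summing over the net and using Jensen's inequality, we get
\[
cN\,\E\|\w b_i-b_i^*\|_{L^2}^2\le\mathcal E(\eps)+s\,\E\big[\mathcal C_i(\w b_i)-\mathcal C_i(b_i^*)\big]\le\mathcal E(\eps)+CN\eps^2 .
\]
In the last step we compared $\w b_i$ with the element of the net closest to $b_i^*$. Theorem~\ref{thm:comparison}(ii) concludes the proof. \qed

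\subsection{Proof of Theorem~\ref{thm:lower}}

In this proof, constants may depend on all the fixed data.

\emph{Reduction to estimation.} We use the probing reduction of \cite{LZad}. Let $L_v=d\P_{b_1+v}/d\P_{b_0}$, and let $\bar L_v$ be its truncation to $\mathcal I=[e^{-\ell},e^\ell]$. For $y=e^{-q^*}\in\mathcal I$, the excess risk of a classifier $g$ is
\[
p_1^*\,\E_{b_0}\big[|L_v-y|\,\one_{g\ne\one_{L_v\ge y}}\big].
\]
Suppose that we observe $N$ paths of law $\P_{b_1+v}$. Since $b_0$ is known, we can simulate from them a learning sample for each $y\in\mathcal I$. Applying a given learning procedure to that sample produces a classifier $\w g_y$. Put $\w L=e^{-\ell}+\int_{\mathcal I}\w g_y\,dy$.

For each path, the set of $y\in\mathcal I$ with $\w g_y\ne\one_{L_v\ge y}$ has measure at least $|\w L-\bar L_v|$. The integral of $|L_v-y|$ over this set is therefore at least $|\w L-\bar L_v|^2/4$. So the supremum over $q^*$ of the mean excess risk is at least $c\,\E\|\w L-\bar L_v\|^2_{L^2(\P_{b_0})}$.

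\emph{The hypotheses.} Write $\Lambda=\Lambda_T(\mathbf b)$. Choose $\ell'<\ell$ such that $\P_{b_1}(X_T\in Q,|\Lambda|<\ell')>0$. By Lebesgue's density theorem, there is a cube $Q_0\subset Q$ on which the density of $\P_{b_1}(X_T\in dx,|\Lambda|<\ell')$ exceeds a positive constant, outside a subset of measure at most $|Q_0|/32$.

Let $m=\lceil N^{1/(2\beta+d)}\rceil$ and $\eps=c_1m^{-\beta}$. Divide $Q_0$ into $m^d$ equal cubes. In the $j$-th cube, place a rescaled copy $\varphi_j$ of a fixed smooth bump with values in $[0,1]$, equal to $1$ on at least half of that cube. For $\iota\in\{0,1\}^{m^d}$ put $v_\iota=\eps\sum_j\iota_j\varphi_j\,\mathbf e_1$, where $\mathbf e_1$ is the first basis vector. For small $c_1$ we have $\|v_\iota\|_{\mathcal C^\beta}\le R_0$.

By the Varshamov--Gilbert bound \cite[Lemma~2.9]{Tsy}, there are at least $2^{m^d/8}$ words $\iota$ at mutual Hamming distances at least $m^d/8$. The Kullback divergences between the corresponding samples are at most $\lambda TN\eps^2/2\le\lambda Tc_1^2m^d/2$.

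\emph{Separation.} Let $v$ and $v'$ correspond to two of these words, and put $\zeta=(v-v')/\eps$. Then $|\zeta|\le1$, with equality on a set $E\subset Q_0$ of measure at least $|Q_0|/16$. Hence
\[
\P_{b_1}(X_T\in E,\ |\Lambda|<\ell')\ge c_2>0 .
\]
Under $\P_{b_1}$,
\[
\log L_v=\Lambda+\int_0^T(\sigma^{-1}v)(X_t)\cdot dW_t-\frac12\int_0^T|\sigma^{-1}v|^2(X_t)\,dt .
\]
So $\log L_v$ and $\log L_{v'}$ are within $\ell-\ell'$ of $\Lambda$, outside an event of probability $O(\eps^2)$. Also $\log L_v-\log L_{v'}=\eps Z+O(\eps^2)$, where $Z=\int_0^T(\sigma^{-1}\zeta)(X_t)\cdot dW_t$.

Although $\zeta$ oscillates rapidly, Theorem~\ref{thm:main}(iii) applies with a constant independent of $N$. It gives $\P_{b_1}(X_T\in E,|Z|\le c_3)\le c_2/4$ for a small constant $c_3$. For large $N$, there is thus an event of $\P_{b_1}$-probability at least $c_2/2$ on which $|\Lambda|<\ell$ and $|\bar L_v-\bar L_{v'}|\ge c\eps$. On this event $d\P_{b_0}/d\P_{b_1}\ge e^{-\ell}$. Therefore $\|\bar L_v-\bar L_{v'}\|_{L^2(\P_{b_0})}\ge c\eps$.

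For small $c_1$, the lower bound for multiple hypotheses \cite[Theorem~2.5]{Tsy} now gives $\sup_v\E\|\w L-\bar L_v\|^2_{L^2(\P_{b_0})}\ge c\eps^2$, which proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:inhom}}

Let $\Omega\subset\R^2$ be the region above a von Koch curve with small angle, repeated periodically along the horizontal axis. We use two standard properties of this flat snowflake \cite{Toro}. First, it has zero area, and the $\eps$-neighbourhood of one period has area at least $c\eps^\alpha$, where $2-\alpha>1$ is its dimension. Second, given $\eta>0$, the following holds if the angle is small enough. For every $y\in\partial\Omega$ and $r>0$, there is a half-plane with $y$ on its boundary that coincides with $\Omega$ in $B(y,r)$, outside the $\eta r$-neighbourhood of its boundary line.

Let $G$ be the signed distance to $\partial\Omega$, positive in $\Omega$. It is $1$-Lipschitz. The second property, applied with radius $3r$, gives a unit vector $\nu$ such that
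\begin{equation}\label{eq:flat}
|G(x)-\nu\cdot(x-y)|\le3\eta r\qquad\text{for }x\in B(y,r).
\end{equation}
We claim that for every $x\in\R^2$ and $r>0$ there is a unit vector $\nu$ such that, with an absolute constant $C$,
\begin{equation}\label{eq:affine}
|G(x')-G(x)-\nu\cdot(x'-x)|\le C\sqrt\eta\,r\qquad\text{for }x'\in B(x,r).
\end{equation}
Let $y$ be a boundary point closest to $x$, and let $\varrho=|x-y|$. If $r\ge\varrho/2$, apply \eqref{eq:flat} on $B(y,3r)$. If $r<\varrho/2$, apply it on $B(y,4\varrho)$. In this case, for almost every $x'\in B(x,r)$ we have $\nabla G(x')=(x'-y')/G(x')$, where $y'\in B(y,4\varrho)$ is the boundary point closest to $x'$. Since $|G(x')|\ge\varrho/2$, using \eqref{eq:flat} at $x'$ and $y'$ gives $\nu\cdot\nabla G(x')\ge1-C\eta$. Hence $|\nabla G(x')-\nu|\le C\sqrt\eta$, and \eqref{eq:affine} follows.

Let $\xi$ be a standard Gaussian vector in $\R^2$. Apply \eqref{eq:affine} with $r=n\sqrt s$. Gaussian integration by parts gives
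\begin{align*}
|\E\nabla G(x+\sqrt s\xi)-\nu|&=s^{-1/2}\big|\E\big[\xi\,\big(G(x+\sqrt s\xi)-G(x)-\sqrt s\,\nu\cdot\xi\big)\big]\big|\\
&\le Cn\sqrt\eta+2\,\E\big[|\xi|^2\one_{|\xi|\ge n}\big].
\end{align*}
Choosing $n$ large and then $\eta$ small, we obtain $|\E\nabla G(x+\sqrt s\xi)|\ge3/4$ for all $x$ and all $s>0$.

Now put $h(t,x)=\E\exp\big(2\gamma G(x+\sqrt{T-t}\,\xi)\big)$ and $b_1^*=\nabla\log h$ for $t<T$. Then $b_1^*/(2\gamma)$ is the mean of $\nabla G(x+\sqrt{T-t}\,\xi)$ under a tilted law. Since $G$ is $1$-Lipschitz, this law tends to the untilted one in total variation as $\gamma\to0$, uniformly in $(t,x)$. So $\gamma\le|b_1^*|\le2\gamma$ for small $\gamma$.

The function $h(0,\cdot)$ is continuous, and it tends to $0$ and to $\infty$ at the two ends of the vertical axis. Choose the starting point $x_0$ so that $h(0,x_0)=1$. Since $h$ solves the backward heat equation, It\^o's formula shows that the likelihood ratio is $h(T,X_T)$. That is, $S^*=2\gamma G(X_T)$. In class $0$ the variable $X_T$ is Gaussian, so the first property of the snowflake gives the result. \qed

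\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:approx}}

By duality and the regularity of finite measures, it is enough to prove Theorem~\ref{thm:main}(ii) and Theorem~\ref{thm:start} for $h,\chi\in\mathcal C_c^\infty$. Likewise, Theorem~\ref{thm:main}(iii) follows from \eqref{eq:hess} for all $F$ with $F'\in\mathcal C_c^\infty$ and $|F'|\le1$. All the assertions are then inequalities between expectations of continuous functions. We remove the regularity of the coefficients in three steps. In the first two steps $\phi,V\in\mathcal C_c^\infty$ are fixed, so $Z$ has uniformly bounded moments, and convergence in law of $(X,Z)$ suffices.

First let $\sigma$ be only Lipschitz, and let $\sigma^n$ be its mollifications. They converge uniformly, so $a^n=\sigma^n(\sigma^n)^\top$ has ellipticity constant at most $2\lambda$ for large $n$. The difference between $\dv a^n$ and the mollification of $\dv a$ tends to zero uniformly, so $|\dv a^n|\le M+o(1)$. The solutions $(X^n,Z^n)$ converge in $L^2$, uniformly on bounded time intervals, by Gronwall's lemma.

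Next let $b$ be bounded and Borel. Its mollifications $b^n$ are bounded by $M$ and converge almost everywhere. By \eqref{eq:aronson}, the Kullback divergence $\frac12\E_b\int_0^t|\sigma^{-1}(b-b^n)|^2(X_s)ds$ tends to zero. So $\P_{b^n}\to\P_b$ in total variation. As functionals of the path, the corresponding processes $Z^n$ and $Z$ differ by $\int_0^\cdot\phi\sigma^{-1}(b-b^n)(X_s)ds$, which tends to zero uniformly in $\P_b$-probability. This gives convergence in law.

Finally, keep $X$ fixed. If $\phi$ and $V$ are bounded and Borel, we mollify them and multiply by cutoff functions increasing to $1$. The approximations converge boundedly almost everywhere. By \eqref{eq:aronson} and dominated convergence, $Z_s$, $A_t$, $\phi(X_t)$ and $V(X_t)$ all converge in $L^2$. Under the moment condition of Theorem~\ref{thm:main}, unbounded coefficients are reached through $\phi\one_{|\phi|\le n}$ and $V\one_{|V|\le n}$, again by dominated convergence.

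In the setting of Theorem~\ref{thm:start}, these approximations eventually keep the Lipschitz bounds on $B(x_0,2r)$, which is the only place where the proof uses them. Moreover $\phi^n(X_0)\to\phi(X_0)$ boundedly. \qed

\end{document}
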